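# HessInv: Recovering Client Samples from Second-Order Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDAR aggregates its domain-specific prediction heads using Hessians sent by the clients. We ask how many samples such a message gives away. For a softmax head with $C$ classes on $k$-dimensional features, the answer is governed by the number $s$ of distinct sums of two class weight vectors. For every head, the Hessian determines almost every set of $L\le (k+1)s/2-4k$ feature vectors, and almost no set of $L>(k+1)s/2$. A generic head therefore exposes about $kC^2/4$ samples, while its gradient cannot expose more than $C-1$. A constant fraction of this limit can be reached efficiently. For Gaussian features and a confident orthogonal head with $C\le k$, our method HessInv recovers 99% of $\Omega(kC^2)$ samples in polynomial time, from a Hessian rounded to logarithmically many bits per entry. General-purpose tensor decomposition guarantees stop near $kC$.

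## 1 Introduction

In domain-mixed federated learning (FL), every client holds data from several known domains, such as patient groups. Zhong et al. [1] introduced this setting and proposed FedDAR, which trains one shared encoder and one head per domain. Its strongest variant uses *second-order aggregation*: for each domain, a client sends its updated head and the Hessian of its loss, and the server forms a Hessian-weighted average.

Zhong et al. note that the Hessian is expensive to send when the output dimension is large. We study what it discloses. Two aspects of FedDAR make this question pressing. The Hessian of the head is sent in full. It is also computed separately for each domain, so the sum that is meant to hide a record may contain few other records.

For a regression head the Hessian is a Gram matrix, which does not single out its summands. A softmax Hessian contains up to $\binom C2$ differently weighted Gram matrices of the same samples. We show that nearly all of their entries can be used to identify those samples.

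**Our Contributions.** We locate the identifiability threshold of every softmax head within a window of width $4k$, whatever the number of classes (Theorem 4.1). We give a noise-tolerant polynomial-time algorithm that comes within a constant factor of the threshold for confident heads (Theorem 4.2). We show that a server that chooses the head can recover all samples exactly, up to about half of the largest threshold (Proposition 4.3). Finally, we apply these results to FedDAR, where small domains remain exposed even under secure aggregation.

## 2 Related work

**Privacy of Second-Order FL.** FedNew [2] avoids sending Hessians, partly because they reveal additional information about the data. FedFisher [3] tests empirically whether a Kronecker-factored Fisher matrix helps an inversion attack. Quan and Montana [4] recover a deleted sample from changes in ridge statistics. We know of no earlier threshold or multi-sample recovery guarantee for the softmax Hessian.

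**Gradient Inversion.** Wang, Lee and Lei [5] recover a batch from the gradient of a wide network by tensor decomposition. SPEAR [6] recovers batches exactly when they are smaller than both dimensions of a ReLU layer. More recent attacks use server-chosen weights [7] or peeling [8]. These methods rely on hidden-layer gradients. We use only the head, and our sample counts exceed both of its dimensions.

**Tensor Decomposition and Identifiability.** Our basic step is Jennrich's simultaneous diagonalization [9], analyzed through the leave-one-out distance as in [10]. A softmax Hessian is part of a $C\times C\times k\times k$ tensor with one component per sample. For generic or random components, the polynomial-time guarantees we know reach a rank of at most about the square root of the number of entries, here $kC$ [11, 12, 13]. Theorem 4.2 goes further by using the approximate sparsity of softmax probabilities.

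Lemma A.1 adapts the stationarity argument for secant varieties of Ådlandsvik [14] and of Taveira Blomenhofer and Casarotti [15]. The passage from tangent information to uniqueness is in the spirit of [16]. Those results concern algebraic varieties with freely weighted summands. Our weights are transcendental functions of the samples, so separate proofs are needed.

## 3 Problem: Inverting the Hessian of a Domain Head

**Notations.** Fix one client and one domain. The encoder maps the client's $L$ records to features $X=(x_1,\dots,x_L)$ with $x_j\in\mathbb R^k$ and $k\ge2$. The head $W\in\mathbb R^{C\times k}$ has rows $w_a$ and predicts
$$p_a(x)=e^{\langle w_a,x\rangle}/Z(x),\qquad Z(x)=\sum_{b=1}^C e^{\langle w_b,x\rangle}.$$
Matrix norms are operator norms, and $\sigma$ is the sigmoid function.

**Problem Formulation.** The Hessian of the summed cross-entropy loss with respect to $W$ does not depend on the labels. For $a\ne b$, its $(a,b)$ block is $-H_{ab}$, where
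$$H_{ab}=\sum_{j=1}^L p_a(x_j)p_b(x_j)\,x_jx_j^\top .$$
Its $(a,a)$ block is $\sum_{b\ne a}H_{ab}$. The server knows $W$, these blocks, and the aggregation weight $L$. We call $X$ *identifiable* if every $X'\in\mathbb R^{kL}$ with the same Hessian is a reordering of $X$.

Since $p_ap_b=e^{\langle w_a+w_b,x\rangle}/Z^2$, two blocks coincide when their pairs have the same sum. We therefore define
$$\Sigma(W)=\{w_a+w_b:a<b\},\qquad s=|\Sigma(W)|.$$
A generic head has $s=\binom C2$. An ordinal head $w_a=au$ with $u\neq0$ has $s=2C-3$.

### 3.1 Comparison with Other Messages

The gradient of the head has $k(C-1)$ free entries. By a dimension count, it cannot determine more than $C-1$ generic samples. A regression Hessian is unchanged by orthogonal mixing of the samples, so it fails to determine even two. When $C\ge3$ and $w_b\neq w_c$, Jennrich's algorithm applied to $H_{ab}$ and $H_{ac}$ recovers $L\le k$ generic samples. The question is how much more the full Hessian reveals.

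## 4 Proposed Method: HessInv

### 4.1 Algorithm Overview

Under a confident head, a typical sample has appreciable weight in only a bounded number of blocks. A pair of blocks then sees $O(L/C^2)$ heavy samples, which may be fewer than $k$ even when $L\gg k$. We diagonalize each such pair and treat the light samples as noise.

There is no gap between heavy and light weights. We handle this with a ridge term and a test that rejects unreliable eigenvectors. An eigenvector gives the direction of a sample, and its eigenvalue gives the scale.

> **Algorithm 1 (HessInv).**
> **Input:** the head $W$, symmetric approximations $\hat H_{ab}$, and a parameter $\Gamma$.
> For each ordered triple $(a,b,c)$ of distinct classes:
> 1. Set $A=\hat H_{ab}$ and $G=\hat H_{ab}+\hat H_{ac}+\Gamma^{-30}I$.
> 2. Compute a $G$-orthonormal basis of solutions of $Av=rGv$.
> 3. For each eigenpair, set $u=Gv$. If $1/\Gamma\le r\le1-1/\Gamma$ and $\|u\|\ge\Gamma^{-3}$, output
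> $$\hat x=\frac{\sigma^{-1}(r)}{\langle w_b-w_c,u\rangle}\,u .$$

The cost is at most $C^3$ symmetric eigenproblems of size $k$, which we count as exact operations.

### 4.2 Theoretical Results

The first result holds for every head and does not restrict computation. All proofs are in the appendix.

**Theorem 4.1 (Identifiability threshold).** *Let $W\in\mathbb R^{C\times k}$ be arbitrary.*

*(a) If $L\le\frac{(k+1)s}{2}-4k$, then Lebesgue-almost every $X$ is identifiable.*

*(b) Suppose that $L>\frac{(k+1)s}{2}$, or that $C=2$ and $L\ge2$. Then almost every $X$ lies on a smooth curve of datasets with the same Hessian, along which every sample moves.*

**Remark.** Each distinct pair sum reveals $(k+1)/2$ samples, apart from a total loss of at most $4k$. The rank and norm of $W$ play no further role. For generic heads the threshold is $(1-O(C^{-2}))L^*$, uniformly in $k$, where
$$L^*=\frac{(k+1)C(C-1)}4 .$$

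**Theorem 4.2 (Efficient and stable recovery).** *For every $\eta\in(0,1)$ there are constants $c_\eta,K_\eta>0$ with the following property. Let $3\le C\le k$ and $\delta\in(0,1)$. Let $W=\beta U$ with $UU^\top=I_C$, and let the $x_j$ be independent $\mathcal N(0,I_k)$ vectors. Suppose that*
$$L\le c_\eta kC^2,\qquad \beta\ge \frac{K_\eta\log(k/\delta)}{\sqrt{\log C}},\qquad \max_{a\ne b}\|\hat H_{ab}-H_{ab}\|\le e^{-K_\eta\beta/\sqrt{\log C}} .$$
*Then, for a choice of $\Gamma$ depending only on $\eta,\beta,C$, the following hold with probability at least $1-\eta$.*

*(i) Every output of Algorithm 1 is within distance $\delta$ of a sample.*

*(ii) At least $(1-\eta)L$ samples are within distance $\delta$ of an output.*

**Remark.** By Theorem 4.1(b), the order $kC^2$ is optimal. The perturbation of the blocks may be adversarial. At the smallest permitted $\beta$, its size may be inverse polynomial in $k/\delta$, so $O_\eta(\log(k/\delta))$ bits per entry suffice. Adding one vector to all rows leaves the softmax unchanged, so the theorem also covers simplex equiangular heads.

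A server that chooses the head needs neither Gaussian features nor $C\le k$.

**Proposition 4.3 (Chosen head).** *For every $C\ge3$ there is a head with the following property. For $L\le k\lfloor C^2/8\rfloor$ and almost every $X$, all samples are recovered exactly from the Hessian by one pseudoinverse and one eigendecomposition, both of order $k\lfloor C^2/8\rfloor$.*

## 5 Consequences for FedDAR

The aggregation formula in [1] evaluates Hessians at the broadcast head. The pseudocode evaluates them at the locally trained head, which depends on the data. The next result covers both conventions.

**Corollary 5.1.** *Suppose the broadcast head $W^0$ and the features $X$ have a joint density, and let the labels be arbitrary. The client takes $\tau\ge1$ full-batch gradient steps on the head with a fixed positive step size. It sends the result $W^\tau$ and the Hessian at $W^0$ or at $W^\tau$.*

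*If $L\le L^*-4k$, the server's view almost surely determines all features and labels, up to order. If $L>L^*+C-1$, it almost surely does not.*

**Secure aggregation.** Hessians evaluated at the broadcast head sum to the Hessian of the pooled domain. Our theorems then apply with $L$ equal to the size of that domain across the whole federation. Revealing only the sum therefore does not protect the features of a domain with at most $L^*-4k$ records, however large the other domains are.

**The tasks in [1].** The FairFace age task has $C=9$, so a generic head determines $L\le14k+18$ generic samples. Each client there holds 500 records from seven domains, about 71 per Hessian on average. This average is within the identifiable range once $k\ge4$. The EXAM task is binary and falls under Theorem 4.1(b).

## 6 Conclusions

Second-order aggregation of a generic softmax head reveals about $kC^2/4$ samples per domain, and a constant fraction of that number can be extracted efficiently and stably from confident heads.

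The results have four limitations: i) they recover encoder features rather than raw inputs, and they assume that the features have a density; ii) efficient recovery near the threshold for an arbitrary head remains open; iii) the constants in Theorem 4.2 are not optimized, Proposition 4.3 assumes exact arithmetic, and we report no experiments; iv) non-identifiability from one message is not a privacy guarantee, particularly over several rounds.

## References

[1] A. Zhong, H. He, Z. Ren, N. Li, Q. Li. FedDAR: Federated domain-aware representation learning. arXiv:2209.04007, 2022.

[2] A. Elgabli et al. FedNew: A communication-efficient and privacy-preserving Newton-type method for federated learning. arXiv:2206.08829, 2022.

[3] D. Jhunjhunwala, S. Wang, G. Joshi. FedFisher: Leveraging Fisher information for one-shot federated learning. arXiv:2403.12329, 2024.

[4] Y. Quan, G. Montana. Client-side probing of deleted ridge statistics in federated unlearning. arXiv:2609.04475, 2026.

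[5] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714, 2022.

[6] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[7] F. Diana, C. Xu, A. Nusser, G. Neglia. No more guessing: A verifiable gradient inversion attack in federated learning. arXiv:2604.15063, 2026.

[8] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.

[9] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.

[10] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.

[11] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. FOCS, 2023.

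[12] P. K. Kothari, A. Moitra, A. S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344, 2024.

[13] Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.

[14] B. Ådlandsvik. Joins and higher secant varieties. Math. Scand., 1987.

[15] A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. Preprint, 2023.

[16] A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. Duke Math. J., 2024.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., 1996.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] Y. Hua, T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. IEEE Trans. Acoust. Speech Signal Process., 1990.

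## A Proof of Theorem 4.1

### A.1 Setup

For $\lambda\in\Sigma(W)$, put $\omega_\lambda(x)=e^{\langle\lambda,x\rangle}/Z(x)^2$. Let $V$ be the span of the functions $\omega_\lambda q$, where $q$ ranges over quadratic forms. Two datasets have the same Hessian exactly when
$$\sum_j f(x_j)=\sum_j f(x'_j)\qquad\text{for all }f\in V. \tag{1}$$

The hypothesis of part (a) forces $s\ge6$, and it forces $s\ge8$ when $L\ge3$. Our proof for $L=2$ uses only $s\ge6$. The case $L=1$ follows from $L=2$ by appending a generic sample. We therefore assume $L\ge2$.

Call $X$ *regular* for a function space if the linear map
$$f\mapsto\big(\nabla f(x_1),\dots,\nabla f(x_L),\nabla^2f(x_1),\nabla^2f(x_2)\big)$$
sends that space onto $\mathbb R^{kL}\times\mathrm{Sym}_k\times\mathrm{Sym}_k$. We first prove regularity in a polynomial model, then transfer it to $V$, and then deduce uniqueness.

### A.2 A polynomial model

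In this subsection, "generic" means outside a proper algebraic set.

**Lemma A.1.** *Let $F$ be an $N$-dimensional space of polynomials on $\mathbb R^k$. Suppose that, for each $q$, every subspace whose gradients span at most $q$ dimensions at each point has dimension at most $qN/k$. If $n\le N/k-k+1$, then the gradients of an element of $F$ can be prescribed arbitrarily at $n$ generic points.*

*Proof.* For a tuple $Y$ of points, let $F_Y$ consist of the elements of $F$ that are critical at every point of $Y$. Put $D_Y(x)=\{\nabla f(x):f\in F_Y\}$. Let $d_i$ be the generic dimension of $D_Y(x)$ when $|Y|=i$. This sequence is nonincreasing, and generically $\dim F_Y=N-d_0-\dots-d_{i-1}$.

Suppose that $d_i=d_{i+1}=q<k$. Adding a generic point to a generic $i$-tuple $Y$ then leaves $D_Y(x)$ unchanged. By exchanging points one at a time, we obtain $D_Y(x)=D_{Y'}(x)$ for generic $(Y,Y',x)$. Fix a generic $Y'$ and set
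$$F'=\{f\in F:\nabla f(x)\in D_{Y'}(x)\text{ for generic }x\}.$$
The gradients of $F'$ span at most $q$ dimensions at generic points, and hence at all points. Thus $\dim F'\le qN/k$. Moreover, $F_Y\subseteq F'$ for generic $Y$.

Define the sequence $(d'_l)$ for $F'$ as above. It is nonincreasing, with $d'_0\le q$ and $d'_i=d_i=q$. Therefore $\dim F_Y=\dim F'-iq$. Since also $\dim F_Y\ge N-ik$, we get
$$i(k-q)\ge N-\dim F'\ge (k-q)N/k,$$
so $i\ge N/k$.

Consequently, whenever $i<N/k$ and $d_i<k$, we have $d_{i+1}<d_i$. If $d_i<k$ for some $i<N/k-k+1$, this would give $d_{i+k}<0$. Hence $d_0=\dots=d_{n-1}=k$. ∎

Write $t=t(x)$ for the first coordinate of $x$, and let
$$V_0=\mathrm{span}\{t^iq(x):0\le i<s,\ q\text{ a quadratic form}\}.$$

**Lemma A.2.** *Some $X$ is regular for $V_0$.*

*Proof.* Choose $x_1,x_2$ whose first coordinates $t_1,t_2$ are distinct and nonzero. Polynomials in $t$ of degree at most five can have arbitrary 2-jets at $t_1$ and $t_2$. Near either point, every polynomial of degree at most two in $x$ is a combination of quadratic forms with coefficients $1$, $1/t$ and $1/t^2$. Hence elements of $V_0$ can have arbitrary 2-jets at $x_1$ and $x_2$. This settles $L=2$.

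For $L\ge3$, let $F\subset V_0$ be the span of
$$(t-t_1)^3(t-t_2)^3\,t^iq(x),\qquad 0\le i<s-6 .$$
Its elements have zero 2-jets at $x_1$ and $x_2$. Its dimension is $N=(s-6)k(k+1)/2$, and the hypothesis on $L$ says exactly that $L-2\le N/k-k+1$. It thus suffices to check the assumption of Lemma A.1, since we can then correct the gradients at $x_3,\dots,x_L$ using $F$.

In lexicographic order, the leading exponents of $F$ form the set
$$E=\{ie_1+e_l+e_m:6\le i<s,\ 1\le l\le m\le k\}.$$
Let $F'\subseteq F$ have gradients spanning at most $q$ dimensions everywhere. It has $\dim F'$ distinct leading exponents. Polynomials with linearly independent leading exponents are algebraically independent, so their gradients are independent somewhere. The leading exponents of $F'$ therefore span a space $\Lambda$ of dimension $q'\le q$.

Let $\pi$ delete the first coordinate. It maps $E$ into $\{\alpha\in\mathbb N^{k-1}:|\alpha|\le2\}$, with fibres of size $s-6$. A subspace of dimension $d$ contains at most $\binom{d+2}2$ such $\alpha$, because it projects injectively onto some $d$ coordinates.

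If $e_1\in\Lambda$, then $\dim\pi\Lambda=q'-1$, and
$$|E\cap\Lambda|\le(s-6)\binom{q'+1}2\le q'N/k .$$
Otherwise $\pi$ is injective on $\Lambda$, the value $\alpha=0$ does not occur, and $q'\le k-1$. Using $s\ge8$, we obtain
$$|E\cap\Lambda|\le q'(q'+3)/2\le q'N/k .$$
In both cases $\dim F'\le qN/k$. ∎

### A.3 From the model to every head

**Lemma A.3.** *Almost every $X$ is regular for $V$.*

*Proof.* For a $k\times k$ matrix $B$, let $V_B$ be the span of the functions $\omega_\lambda(Bx)q(x)$. Regularity is a full-rank condition, so it survives small $C^2$ perturbations of a spanning family.

Choose $u$ such that the $s$ numbers $\mu_\lambda=\langle\lambda,u\rangle$ are distinct, and take $B=\gamma ue_1^\top$. Then
$$\omega_\lambda(Bx)=e^{\gamma\mu_\lambda t}/Z(Bx)^2 .$$
For $i<s$, the divided difference of $\mu\mapsto e^{\mu t}$ at $i+1$ of the nodes $\gamma\mu_\lambda$ tends to $t^i/i!$ as $\gamma\to0$. Also $Z(Bx)\to C$. Both limits hold locally uniformly with all derivatives. Thus a spanning family of $V_B$ converges to a spanning family of $V_0$.

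The tuple from Lemma A.2 is therefore regular for $V_B$ when $\gamma>0$ is small. It stays regular after we perturb $B$ to an invertible matrix. For invertible $B$ we have $V_B=\{f\circ B:f\in V\}$, so $(Bx_1,\dots,Bx_L)$ is regular for $V$. A minor that certifies this is a nonzero analytic function of $X$, and it vanishes only on a null set. ∎

### A.4 Combining the lemmas: proof of part (a)

The real field with exponentiation is o-minimal [17]. We use three standard consequences [18]: a definable set with empty interior is null, definable choice holds, and a definable map on an open set is $C^2$ on some ball.

Suppose the definable set of non-identifiable $X$ is not null. Then on some ball there is a $C^2$ map $X\mapsto X'$ such that (1) holds and $X'$ is never a reordering of $X$.

Fix distinct $\lambda_1,\lambda_2\in\Sigma(W)$. By Lemma A.3, we can choose $X$ in this ball so that all its reorderings are regular and $\langle\lambda_1-\lambda_2,x_j\rangle\ne0$ for every $j$. Let $J$ be the Jacobian of $X\mapsto X'$ at this point.

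**The Jacobian permutes the samples.** Differentiating (1) gives
$$(\nabla f(x_j))_j=J^\top(\nabla f(x'_j))_j\qquad(f\in V). \tag{2}$$
The left side takes every value, so $J$ is invertible.

Let $f\in V$ be critical at all $x_j$. By (2), it is critical at all $x'_j$. Differentiating (1) twice now gives $Q_f=J^\top Q'_fJ$. Here $Q_f$ and $Q'_f$ are block diagonal, with blocks $\nabla^2f(x_j)$ and $\nabla^2f(x'_j)$.

Let $P_l$ be the coordinate projection onto the $l$-th block, and put $R=J^{-1}P_lJ$. The matrix $Q_fR=J^\top Q'_fP_lJ$ is symmetric. In blocks, this says
$$\nabla^2f(x_i)R_{ij}=R_{ji}^\top\nabla^2f(x_j).$$
For $i\ne j$, regularity lets us take these two Hessians to be $I$ and $0$, so $R_{ij}=0$. For $i=j$, it shows that $MR_{ii}$ is symmetric for every symmetric $M$, so $R_{ii}$ is scalar.

Since $R$ is a projection of rank $k$, it equals some $P_j$. This holds for every $l$, so $J$ is block diagonal after a reordering of $X'$. By (2), the same functions of $V$ are then critical at $x_j$ and at $x'_j$.

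**The samples coincide.** Write $x=x_j$ and $x'=x'_j$, and take a nonzero $v\perp x$. For $i=1,2$, the function $\omega_{\lambda_i}\langle v,\cdot\rangle^2$ is critical at $x$, and hence at $x'$. Therefore
$$\langle v,x'\rangle\big[2v+\langle v,x'\rangle(\lambda_i-2\nabla\log Z(x'))\big]=0\qquad(i=1,2).$$
Subtracting the two equations gives $\langle v,x'\rangle=0$. As this holds for all $v\perp x$, we have $x'=\theta x$ for a scalar $\theta$. Here $\theta\neq0$, because every $f\in V$ is critical at the origin but not every $f$ is critical at $x$.

The function
$$\langle v,\cdot\rangle\,\langle x,\cdot\rangle\,\big(\omega_{\lambda_2}(x)\,\omega_{\lambda_1}-\omega_{\lambda_1}(x)\,\omega_{\lambda_2}\big)$$
belongs to $V$. It is critical at $x$, since two of its factors vanish there. Criticality at $\theta x$ forces its last factor to vanish at $\theta x$. This gives $(\theta-1)\langle\lambda_1-\lambda_2,x\rangle=0$, so $\theta=1$.

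Thus $X'$ is a reordering of $X$, a contradiction. ∎

### A.5 Proof of part (b)

The map $\Psi$ from $X$ to its distinct blocks is analytic and takes values in a space of dimension $sk(k+1)/2$. If $L>(k+1)s/2$, its maximal rank $r_0$ is less than $kL$.

If $C=2$, then $\Psi=Y^\top Y$, where $Y$ has rows $\sqrt{p_1(x_j)p_2(x_j)}\,x_j^\top$. The differential of $Y\mapsto Y^\top Y$ annihilates $\Omega Y$ for every skew-symmetric $\Omega$. Since $X\mapsto Y$ maps $\mathbb R^{kL}$ to itself, we again have $r_0<kL$ when $L\ge2$.

The rank equals $r_0$ on an open set of full measure. There the fibres are manifolds with tangent space $\ker D\Psi\neq0$.

By symmetry, the maximal rank of $X\mapsto(\Psi(X),x_j)$ does not depend on $j$. If it equalled $r_0$, then at almost every $X$ each kernel vector would have all blocks zero, which is impossible. Hence, at almost every $X$, the kernel lies in none of the $L$ subspaces $\{\dot x_j=0\}$, and so it is not contained in their union. A kernel vector outside this union is tangent to the required curve. ∎

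## B Proof of Theorem 4.2

### B.1 Analysis of one triple

Fix distinct classes $a,b,c$, and define
$$\omega_j=p_a(x_j)\big(p_b(x_j)+p_c(x_j)\big),\qquad \xi_j=\langle w_b-w_c,x_j\rangle,\qquad r_j=\sigma(\xi_j).$$
Then $H_{ab}=\sum_jr_j\omega_jx_jx_j^\top$ and $H_{ab}+H_{ac}=\sum_j\omega_jx_jx_j^\top$. Let $S=\{j:\omega_j\ge\Gamma^{-34}\}$ be the set of heavy samples. The next lemma is deterministic and applies to any head.

**Lemma B.1.** *Let $\Gamma\ge100$, and let each block be known to within $\Gamma^{-31}$. Assume that:*

- *(H1) $L$, $k$, $\|w_b-w_c\|$ and all $\|x_j\|$ are at most $\Gamma$;*
- *(H2) $|\xi_j|\ge1/\Gamma$ and $|\xi_j-\xi_l|\ge1/\Gamma$ for all $j\ne l$;*
- *(H3) for $j\in S$, the distance from $x_j$ to $\mathrm{span}\{x_l:l\in S\setminus\{j\}\}$ is at least $1/\Gamma$.*

*Then every output for this triple is within $1/\Gamma$ of a sample. Moreover, every $x_j$ with $\omega_j\ge1/\Gamma$ and $2/\Gamma\le r_j\le1-2/\Gamma$ is within $1/\Gamma$ of an output.*

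*Proof.* Put $\rho=\Gamma^{-30}$. Let $A_S$ and $G_S$ be the parts of $H_{ab}$ and $H_{ab}+H_{ac}$ coming from $S$, and put $E=G-G_S$. The other samples contribute at most $L\Gamma^{-32}\le\Gamma^{-31}$ in norm. Hence
$$\|A-A_S\|\le\rho/4,\qquad \tfrac12\rho I\preceq E\preceq\tfrac32\rho I .$$
In particular, $G\succ0$ and $-G\preceq A\preceq G$.

An eigenpair with $v^\top Gv=1$ thus satisfies $|r|\le1$ and $\|v\|\le\sqrt{2/\rho}$. It follows that $\|Ev\|$ and $\|(A_S-rG_S)v\|$ are both at most $3\Gamma^{-15}$.

Put $\kappa_l=\omega_l\langle x_l,v\rangle$. Since $(A_S-rG_S)v=\sum_{l\in S}(r_l-r)\kappa_lx_l$, assumption (H3) gives
$$|r_l-r|\,|\kappa_l|\le3\Gamma^{-14}\qquad(l\in S). \tag{3}$$
We also have
$$u=\sum_{l\in S}\kappa_lx_l+Ev. \tag{4}$$

**Every output is accurate.** Suppose the eigenpair is accepted, and put $\xi=\sigma^{-1}(r)$. We have $\sigma'(\xi)\ge1/(2\Gamma)$ and $|(\log\sigma')'|\le1$, so
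$$|r_l-r|\ge\frac{\min(1,|\xi_l-\xi|)}{6\Gamma}. \tag{5}$$
By (H2), at most one index $j\in S$ has $|\xi_j-\xi|<1/(2\Gamma)$. By (3) and (5), every other index in $S$ has $|\kappa_l|\le36\Gamma^{-12}$. These other terms, together with $Ev$, contribute at most $\Gamma^{-9}$ to (4).

Since $\|u\|\ge\Gamma^{-3}$, the exceptional index $j$ exists and $|\kappa_j|\ge\Gamma^{-4}/2$. Therefore
$$u/\kappa_j=x_j+e,\qquad \|e\|\le2\Gamma^{-5}.$$
Using (3) and (5) again, we get $|\xi_j-\xi|\le36\Gamma^{-9}$.

The number $D=\langle w_b-w_c,x_j+e\rangle$ is within $2\Gamma^{-4}$ of $\xi_j$. Thus $|D|\ge1/(2\Gamma)$ and $|\xi/D-1|\le6\Gamma^{-3}$. The output equals $(\xi/D)(x_j+e)$, which is within $13\Gamma^{-2}\le1/\Gamma$ of $x_j$.

**Every qualifying sample is found.** Let $j$ satisfy the stated conditions, so that $j\in S$. By (H3), there is a vector $z$ with $\|z\|\le\Gamma$ and $\langle z,x_j\rangle=1$ that is orthogonal to the other heavy samples. Then
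$$z^\top Gz\le\omega_j+\tfrac32\rho\Gamma^2\le2\omega_j .$$
Cauchy–Schwarz gives $x_j^\top G^{-1}x_j\ge1/(2\omega_j)$.

We have $G^{-1}=\sum vv^\top$, summed over the $k$ eigenvectors. One of them therefore has $\kappa_j^2\ge\omega_j/(2k)$, and so $|\kappa_j|\ge1/(2\Gamma)$. For this eigenvector, (3) gives $|r-r_j|\le6\Gamma^{-13}$. Pairing (4) with $z$ gives
$$\|u\|\ge\big(|\kappa_j|-3\Gamma^{-14}\big)/\Gamma\ge\Gamma^{-3}.$$
The eigenpair is accepted. Since $|\kappa_j|>36\Gamma^{-12}$, its exceptional index is $j$. ∎

### B.2 Bounding the load on a block

**Lemma B.2.** *Let $z\sim\mathcal N(0,I_C)$ have order statistics $z_{(1)}\ge z_{(2)}\ge\cdots$. The following hold uniformly over $C\ge3$.*

*(i) For every $\epsilon>0$ there is $g_0\ge1$ with $\mathbb P\big(z_{(1)}-z_{(3)}>g_0/\sqrt{\log C}\big)\le\epsilon$.*

*(ii) For every $h_0>0$ there is $K_1$ with $\mathbb P\big(\min(z_1,z_2)\ge z_{(1)}-h_0/\sqrt{\log C}\big)\le K_1/C^2$.*

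*Proof.* Let $\bar\Phi$ be the standard normal tail function.

(i) Given $z_{(3)}=t$, the two larger coordinates are independent normals conditioned to exceed $t$. The gap exceeds $g$ with conditional probability at most
$$2\bar\Phi(t+g)/\bar\Phi(t)\le2e^{-gt}.$$
Moreover, $\mathbb P(z_{(3)}<\sqrt{\log C})\to0$, because $C\bar\Phi(\sqrt{\log C})\to\infty$. This proves the claim for large $C$. Enlarging $g_0$ covers the finitely many remaining values.

(ii) Put $h=h_0/\sqrt{\log C}$ and $T=\max_{a\ge3}z_a$. The probability is at most $\mathbb E\,\bar\Phi(T-h)^2$. The normal hazard rate at $t$ is at most $t_++1$, so
$$\bar\Phi(T-h)\le\bar\Phi(T)\,e^{h(T_++1)}.$$
The variable $\bar\Phi(T)$ is the minimum of $C-2$ independent uniforms, and hence $\mathbb E\,\bar\Phi(T)^4\le24/C^4$. Gaussian concentration and $\mathbb ET_+\le\sqrt{2\log C}$ give
$$\mathbb Ee^{4hT_+}\le\exp\big(4h\sqrt{2\log C}+8h^2\big).$$
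The right side and $h$ are both bounded in terms of $h_0$. Cauchy–Schwarz finishes the proof. ∎

### B.3 Combining the lemmas

Take $g_0$ from Lemma B.2(i) with $\epsilon=\eta^2/4$, and take $K_1$ from Lemma B.2(ii) with $h_0=70g_0$. Set
$$\Gamma=\exp\big(2g_0\beta/\sqrt{\log C}\big),\qquad c_\eta=\min\{1,\ \eta/(64eK_1)\}.$$
Then $L\le k^3$ and $\Gamma\ge(k/\delta)^{2g_0K_\eta}$. Choose $K_\eta\ge62g_0$ large enough that $3k^9/\Gamma\le\eta/4$.

With these choices, the error in each block is at most $\Gamma^{-31}$. We also have $\Gamma\ge\max(100,k^4,1/\delta)$, $\beta\ge1$ and $\sqrt2\beta\le\Gamma$.

**Few samples are heavy.** The vector $z=Ux$ is standard normal, and $p_a(x)\le e^{-\beta(z_{(1)}-z_a)}$. A sample that is heavy for $(a,b,c)$ has $p_ap_b\ge\Gamma^{-35}$ or $p_ap_c\ge\Gamma^{-35}$. In either case, two specified coordinates of $z$ are within $70g_0/\sqrt{\log C}$ of the maximum.

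Each sample is thus heavy with probability at most $2K_1/C^2$, independently of the others. It follows that
$$\mathbb P(|S|\ge k)\le\binom Lk\Big(\frac{2K_1}{C^2}\Big)^k\le(\eta/32)^k .$$
There are at most $k^3\le8^k$ triples. Hence $|S|<k$ for all of them, except with probability $\eta/4$.

**The assumptions hold.** By Markov's inequality, some $\|x_j\|$ exceeds $\Gamma$ with probability at most $Lk/\Gamma^2$.

The variables in (H2) are Gaussian with variance at least two. So (H2) fails for a given triple with probability at most $L^2/\Gamma$.

For (H3), condition on all samples other than $x_j$. If fewer than $k$ of them are heavy, their span is a proper subspace. The independent vector $x_j$ lies within $1/\Gamma$ of it with probability at most $1/\Gamma$.

Summed over samples and triples, these failure probabilities are at most $3k^9/\Gamma\le\eta/4$. Outside the events considered so far, Lemma B.1 applies to every triple and proves (i).

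**Most samples qualify.** Call a sample *good* if $z_{(1)}-z_{(3)}\le g_0/\sqrt{\log C}$. By Markov's inequality, at least $(1-\eta)L$ samples are good, except with probability $\eta/4$.

Let $a,b,c$ be the top three classes of a good sample $x_j$. Then $p_a\ge1/C$, and both $p_b$ and $p_c$ are at least $p_a\Gamma^{-1/2}$. Therefore
$$\omega_j\ge C^{-2}\Gamma^{-1/2}\ge1/\Gamma,\qquad |\xi_j|\le\tfrac12\log\Gamma .$$
The second bound gives $2/\Gamma\le r_j\le1-2/\Gamma$. Lemma B.1 now proves (ii). The total failure probability is at most $3\eta/4$. ∎

## C Remaining Proofs

### C.1 Proof of Proposition 4.3

We use a block version of the matrix pencil method [19]. Put $C_1=\lfloor C/2\rfloor$ and $C_2=C-C_1$, and fix $u\ne0$. Take the rows of $W$ to be $nu$ for
$$n\in\{0,1,\dots,C_1-1\}\cup\{C_1,2C_1,\dots,C_2C_1\}.$$
The sums across these two sets cover $C_1C_2=\lfloor C^2/4\rfloor$ consecutive integers, starting at $C_1$.

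Let $d=\lfloor C^2/8\rfloor$, $\zeta_j=e^{\langle u,x_j\rangle}$ and $\theta_j=\zeta_j^{C_1}/Z(x_j)^2>0$. The Hessian contains the blocks
$$M_i=\sum_j\theta_j\zeta_j^i\,x_jx_j^\top,\qquad 0\le i<2d .$$
With $v_j=(1,\zeta_j,\dots,\zeta_j^{d-1})\otimes x_j$, the block Hankel matrices indexed by $0\le i,l<d$ are
$$T_0=[M_{i+l}]=\sum_j\theta_jv_jv_j^\top,\qquad T_1=[M_{i+l+1}]=\sum_j\theta_j\zeta_jv_jv_j^\top .$$

The $kd$ coordinates of $v_j$ are linearly independent analytic functions of $x_j$. For $L\le kd$ and almost every $X$, the vectors $v_j$ are therefore linearly independent. In addition, the $\zeta_j$ are distinct and different from one.

Writing $Y=[v_1,\dots,v_L]$, we obtain
$$T_1T_0^+=Y\,\mathrm{diag}(\zeta_j)\,Y^+ .$$
The nonzero eigenvalues are the $\zeta_j$. The first block of the corresponding eigenvector gives the direction of $x_j$, and the identity $\langle u,x_j\rangle=\log\zeta_j$ gives its scale. ∎

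### C.2 Proof of Corollary 5.1

There are finitely many labelings, so we may fix one. Almost every $W$ has $s=\binom C2$. For $L\le L^*-4k$, Theorem 4.1(a) and Fubini's theorem show that the definable set of pairs $(W,X)$ with $X$ non-identifiable is null.

The map $(W^0,X)\mapsto(W^\tau,X)$ is analytic, and its Jacobian determinant equals one at $X=0$. Preimages of null sets under it are therefore null. So the features are almost surely determined under either convention for the Hessian.

Now consider two labelings $y\ne y'$ of these features, with step size $\alpha$ on the average loss. The difference between the two resulting heads is analytic in $(W^0,X)$. Its linear term at $X=0$ is
$$\frac{\tau\alpha}{L}\sum_j(e_{y_j}-e_{y'_j})x_j^\top,$$
which is not identically zero. The two heads thus differ almost surely, and the labels are determined as well.

For the converse, the rows of $W^\tau-W^0$ sum to zero. The message is therefore an analytic function of $X$ with values in an affine space of dimension $k(L^*+C-1)$. If $L>L^*+C-1$, the constant rank theorem gives a fibre of positive dimension through almost every $X$. ∎
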